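# Which Stochastic Orders Satisfy Nash's Theorem?

Claude

*Autonomous unpublished manuscript*

### A Characterization on Open Payoff Sets, a Three-Player Test, and Counterexamples at the Boundary

**Abstract.** In a distribution-valued game the payoffs are probability distributions, and each player ranks them by a preorder. The thesis [Bür21] showed that mixed Nash equilibria can fail to exist when this preorder is the tail order. This paper asks for which preorders they always exist.

We answer the question for all convex payoff sets in which every segment can be prolonged. Examples are $\mathbb R^m$, the distributions with a given finite support, and the positive continuous densities on a compact interval. No continuity, totality, monotonicity or independence is assumed. All finite games whose players use the preorder or maximize an expected payoff have equilibria if and only if the preorder satisfies an explicit local condition, which we call *robust convexity*. It is enough to test games of size $2\times3\times2$, and two-player games are not enough. As a consequence, no way of breaking the ties of a non-constant affine objective preserves the existence of equilibria.

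On arbitrary convex sets, including the set of all distributions, robust convexity is still sufficient. It is necessary if the preorder is semialgebraic, or if opponents with smooth concave preferences are admitted. We show that it is not necessary in general. Already with three outcomes no fixed number of players decides the question, and two orders can satisfy Nash's theorem separately but not together.

## 1 Introduction

Nash's theorem guarantees a mixed equilibrium in every finite game whose players maximize expected payoffs. In risk management an expected value is often considered too coarse, and one would like the players to compare entire distributions. *Distribution-valued games* allow this: they were proposed in [Ras15] and formalized for arbitrary preorders in [Bür21].

The order originally intended for these games, the *tail order*, turned out not to guarantee equilibria. The failure was traced in [Bür21, Section 4.4.3] to the best-response correspondence, whose graph is not closed. That thesis ends by suggesting a search for other orders. Continuous quasiconcave objectives are known to work, but orders that concentrate on extreme events are typically discontinuous, and many stochastic orders are not total. A search among them needs a criterion that presupposes neither property.

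This paper provides such a criterion. A total order is convex if, whenever $q$ is better than $p$, one cannot improve $p$ by removing a share of $q$ from it. It is *robustly convex* if this remains true when $p$ and $q$ are slightly perturbed. The perturbed $q$ need not be better than the perturbed $p$, so the condition is much weaker than convexity together with continuity.

There are three main contributions. First, robustly convex preorders on arbitrary convex sets guarantee equilibria, in any combination (Theorem 3.7). Second, the converse holds on payoff sets in which every segment can be prolonged. There a preorder that is not robustly convex already fails in a $2\times3\times2$ game against two expected-payoff maximizers (Theorem 4.3). On these sets Nash's theorem therefore holds exactly when Nash's proof can be carried out with a suitable subset of the best responses. Third, we examine payoff sets with boundary. The converse survives against smooth concave opponents (Theorem 5.3) and for semialgebraic orders (Theorem 5.5), but fails in general (Theorem 5.7). Section 2 collects the necessary definitions.

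#### Related Work

After [Bür21], the tail order was studied further in [BEW21], and [Ras+21] responded to the lack of equilibria by changing the solution concept. That lexicographic utilities can destroy equilibria goes back to [Fis71]. Existence for continuous quasiconcave objectives follows from [Deb52]. Failures caused by a lack of quasiconcavity are discussed in [Cra90] and [FP10].

There are many sufficient conditions for discontinuous or non-ordered preferences, for example [SS75; BK76; Ren99]. We borrow from [SS75; BK76] the idea of enlarging a preference to an open relation. The work in Section 3 lies in showing that robust convexity and transitivity make such an enlargement possible.

The closest converse results in the literature assume continuity. In [AT11], equilibrium existence under incomplete information characterizes uncertainty aversion. By [Whi26, Theorem 7.1], a continuous functional satisfies the minimax theorem for all matrices of distributions exactly when it ranks mixtures between their components. Our results concern general-sum games and arbitrary preorders.

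Finally, the use of auxiliary players to carry out computations is well established [DGP09; Lev16; VV16]. Lemma 5.4 is a version of a result in [Lev16], and we include a short proof.

## 2 Mathematical Preliminaries: Games and Semialgebraic Sets

We write $\Sigma_n$ for the set of probability vectors in $\mathbb R^n$, and $[p,q]$ and $(p,q)$ for closed and open segments. A *payoff set* is a convex subset $A$ of a real vector space. The main example is the set $\mathcal D$ of Borel probability measures on $\mathbb R$. No topology on $A$ is needed, since limits are taken only in finite-dimensional subsets. A *polytope* is the convex hull of finitely many points.

We call $A$ *open* if for all $p,q\in A$ there is a $t>0$ with $p+t(p-q)\in A$. Examples are $\mathbb R^m$, the strictly positive vectors in $\Sigma_m$, and the distributions with a strictly positive continuous density on a given compact interval. If $A$ is open and $L$ is the affine hull of a polytope in $A$, then $A\cap L$ is open in $L$ in the usual sense.

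A *preorder* $\preccurlyeq$ is a reflexive and transitive relation, and a *stochastic order* is a preorder on a set of distributions. Greater elements are preferred. We write $p\prec q$ if $p\preccurlyeq q$ and $q\not\preccurlyeq p$. A set $V$ is an *upper set* if $p\in V$ and $p\preccurlyeq q$ imply $q\in V$. Every preorder extends to a total preorder that keeps all its strict comparisons [Szp30].

**Definition 2.1** (cf. [Bür21, Section 4.1]). In a *finite game*, each of finitely many players has finitely many pure strategies, a payoff set with a preorder, and a payoff in that set for each pure profile. Payoffs are extended multi-affinely to mixed profiles. A mixed strategy with payoff $p$ is a *best response* if every payoff $q$ that the player can reach by a mixed deviation satisfies $q\preccurlyeq p$. A *Nash equilibrium* is a profile of best responses. A player is *classical* if her payoff set is $\mathbb R$ with its usual order.

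The payoffs of a player's pure strategies against given mixed strategies of the others are called her *rows*. If she has two pure strategies, we identify a mixed strategy with the probability of the second one.

**Definition 2.2.** A preorder $\preccurlyeq$ *satisfies Nash's theorem* if every finite game in which each player uses $\preccurlyeq$ or is classical has a Nash equilibrium.

**Remark 2.3.** Suppose that $\preccurlyeq$ is strictly increasing along some segment. Then a classical player can be replaced by a player with order $\preccurlyeq$, by mapping her payoffs affinely into that segment. Definition 2.2 then just says that all games with the common order $\preccurlyeq$ have equilibria. This applies, for instance, to all orders on $\mathcal D$ that are strictly monotone in the usual stochastic order.

Section 5 uses four standard facts about semialgebraic sets [BCR98; Dri98].

- **(S1)** If $E$ is semialgebraic and $e\in\operatorname{cl}E$, there is a continuous semialgebraic curve $\gamma$ on $[0,1]$ with $\gamma(0)=e$ and $\gamma((0,1])\subseteq E$.
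- **(S2)** A relatively open semialgebraic subset of $[0,1]^2$ is a finite union of subsets defined by finitely many strict polynomial inequalities.
- **(S3)** A semialgebraic correspondence with non-empty values has a semialgebraic selection.
- **(S4)** A semialgebraic function on $(0,1)$ either vanishes near $0$, or is asymptotic to $Ct^c$ as $t\to0$, with $C\ne0$ and $c\in\mathbb Q$.

## 3 Robustly Convex Orders

This section introduces the central condition and proves that it is sufficient for the existence of equilibria. Throughout, $\preccurlyeq$ is a preorder on an arbitrary payoff set $A$.

### 3.1 Definition and Basic Properties

**Definition 3.1.** The preorder is *convex* if $p\in[a,q]$ implies $a\preccurlyeq p$ or $q\preccurlyeq p$. It is *robustly convex* if for every polytope $K\subseteq A$ and all $p,q\in K$ with $q\not\preccurlyeq p$ there is an $\varepsilon>0$ such that, for all $a,p',q'\in K$,

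$$|p'-p|<\varepsilon,\quad |q'-q|<\varepsilon,\quad p'\in[a,q']\quad\Longrightarrow\quad a\preccurlyeq p'.$$

Taking $p'=p$ and $q'=q$ shows that robustly convex preorders are convex. For a convex preorder, all upper sets and all sets of best responses are convex.

Robust convexity fails exactly if some polytope contains a *reversal*, by which we mean points satisfying

$$p_k\in[a_k,q_k],\qquad a_k\not\preccurlyeq p_k,\qquad (p_k,q_k)\to(p,q),\qquad q\not\preccurlyeq p. \tag{3.1}$$

At $p_k$ the player has a reason to move away from $q_k$, while in the limit she has a reason to move towards $q$. The next lemma translates this into best responses.

**Lemma 3.2.** Let $\preccurlyeq$ be convex and $p=(1-\lambda)a+\lambda q$. Consider a player with rows $a,q$. If $q\not\preccurlyeq p$, no $x\le\lambda$ is a best response. If $a\not\preccurlyeq p$, no $x\ge\lambda$ is a best response.

*Proof.* Let $q\not\preccurlyeq p$, and let $r$ be the payoff of some $x\le\lambda$. Since $p\in[r,q]$, convexity gives $r\preccurlyeq p$. Hence $q\not\preccurlyeq r$. The second statement is symmetric. ∎

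**Example 3.3.**

1. Let $u$ be quasiconcave and continuous on polytopes. The order it represents is robustly convex: $u(q)>u(p)$ implies $u(q')>u(p')$ for nearby points, and then $u(a)\le u(p')$. This covers classical players.

2. On $\mathcal D$, the order represented by $\sup\operatorname{supp}P$ is robustly convex, and so is the non-total order given by inclusion of supports. Indeed, for small $\varepsilon$ we have $p'\neq q'$, so the support of $p'$ contains that of $a$.

3. On $\mathbb R^2$, let
$$u(w,z)=\begin{cases}z,& z\le0,\\ z/w^2,&0<z<w^2,\\ 1+z-w^2,&\text{otherwise.}\end{cases}$$
Put $c=\min(1,\max(0,u))$. The vector field $\nu(w,z)=(-2cw,1)$ is continuous, and $u(q)>u(p)$ implies $\langle\nu(p),q-p\rangle>0$. This inequality persists for nearby $p',q'$. It then gives $\langle\nu(p'),a-p'\rangle\le0$, so the order is robustly convex. However, no continuous function respects all its strict comparisons, because every level between $0$ and $1$ accumulates at the origin. Examples of this kind are known from demand theory [HR71].

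4. Consider distributions of losses in $\{1,2,3\}$. No preorder that strictly prefers a smaller maximal loss is robustly convex. A reversal is given by $q=\delta_1$, $p=a_k=\delta_2$, $q_k=(1-\frac1k)\delta_1+\frac1k\delta_3$ and $p_k=(1-\frac1k)\delta_2+\frac1kq_k$.

### 3.2 Kakutani's Theorem and Robustly Convex Orders

Robust convexity concerns one direction of improvement at a time, whereas a player with many strategies has many such directions. Transitivity allows us to combine them.

Fix a robustly convex preorder and a polytope $K\subseteq A$. Define subsets of $K^2$ by

$$\Gamma=\{(p,q): q\not\preccurlyeq p\},\qquad D=\{(p,q): p\in[a,q]\text{ for some }a\in K\text{ with }a\not\preccurlyeq p\}.$$

Let $R$ be the union of $\operatorname{cl}D$ and the diagonal. Then $R$ is closed, and $R\cap\Gamma=\emptyset$ by robust convexity and reflexivity.

**Lemma 3.4.** Let $b,p,q,r\in K$. If $(p,r)\in R$, $r\in[b,q]$ and $b\not\preccurlyeq p$, then $(p,q)\in R$.

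*Proof.* If $r=p$, then $(p,q)\in D$. Otherwise there are $(p_l,r_l)\to(p,r)$ and $e_l\in K$ with $p_l\in[e_l,r_l]$ and $e_l\not\preccurlyeq p_l$.

A polytope coincides with a cone near each of its points. We can therefore write $r_l=(1-\eta_l)r+\eta_lw_l$ with $w_l\in K$, $\eta_l\in[0,1]$ and $\eta_l\to0$. Put

$$b_l=(1-\eta_l)b+\eta_lw_l,\qquad q_l=(1-\eta_l)q+\eta_lw_l.$$

Then $r_l\in[b_l,q_l]$, so $p_l$ lies in the convex hull of $e_l,b_l,q_l$. Hence $p_l\in[s_l,q_l]$ for some $s_l\in[e_l,b_l]$. Along a subsequence $s_l\to s$, and $p\in[s,q]$.

If $s\not\preccurlyeq p$, then $(p,q)\in D$. Assume instead that $s\preccurlyeq p$. By transitivity, $b\not\preccurlyeq s$. Robust convexity at the pair $(s,b)$ gives $e_l\preccurlyeq s_l$ for large $l$. By transitivity again, $s_l\not\preccurlyeq p_l$. So $(p_l,q_l)\in D$, and $(p,q)\in\operatorname{cl}D$. ∎

**Lemma 3.5.** There is a relatively open set $O\subseteq K^2$ containing $\Gamma$ such that no $p\in K$ lies in the convex hull of $\{q:(p,q)\in O\}$.

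*Proof.* For $j\ge1$ let

$$B_j=\{(p,q_1,\dots,q_j)\in K^{j+1}: (p,r)\in R\text{ for some }r\in\operatorname{conv}\{q_1,\dots,q_j\}\}.$$

This set is compact and symmetric in the $q_i$. We say that $O$ *avoids* $B_j$ if no element of $B_j$ has $(p,q_i)\in O$ for all $i$. We show by induction that some open $O\supseteq\Gamma$ avoids $B_j$. Since $R$ contains the diagonal, the case $j=\dim K+1$ proves the lemma by Carathéodory's theorem.

For $j=1$ take $K^2\setminus R$. Now let $O\supseteq\Gamma$ be open and avoid $B_{j-1}$. We use the maximum metric on powers of $K$, and write $\rho(z)$ for the distance from $z\in K^2$ to $K^2\setminus O$. For $z=(p,q)\in\Gamma$, consider the compact set

$$C_z=\{(p,r_1,\dots,r_{j-1},q): \rho(p,r_i)\ge\rho(z)/2\text{ for all }i\}.$$

It is disjoint from $B_j$. Otherwise Lemma 3.4, with $q$ in the role of $b$, would give $(p,r_1,\dots,r_{j-1})\in B_{j-1}$, although all $(p,r_i)$ lie in $O$. So we can define

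$$\varepsilon(z)=\min\{\rho(z)/4,\ \operatorname{dist}(C_z,B_j)\}>0.$$

Let $O'$ be the union of the open balls of radius $\varepsilon(z)$ around the points $z\in\Gamma$.

Suppose that $(p',q_1',\dots,q_j')\in B_j$, where each $(p',q_i')$ lies in the ball around some $z_i\in\Gamma$. By symmetry we may assume that $z_j=(p,q)$ has the smallest value of $\rho$. Then for each $i$,

$$\rho(p,q_i')\ge\rho(z_i)-\varepsilon(z_i)-\varepsilon(z_j)\ge\rho(z_i)/2\ge\rho(z_j)/2.$$

So $(p,q_1',\dots,q_{j-1}',q)$ lies in $C_{z_j}$. Its distance from $B_j$ is less than $\varepsilon(z_j)$, a contradiction. Hence $O'$ avoids $B_j$. ∎

**Definition 3.6.** A preorder *has Kakutani selections* if, for every polytope $K\subseteq A$ and every $n$, there is a correspondence $b$ from $K^n$ to $\Sigma_n$ with closed graph and non-empty convex values such that each $x\in b(f)$ is a best response for the rows $f=(f_1,\dots,f_n)$.

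**Theorem 3.7.** Every robustly convex preorder has Kakutani selections. Every finite game in which each player's preorder has Kakutani selections has a Nash equilibrium.

*Proof.* Take $O$ from Lemma 3.5, write $x\cdot f=\sum_jx_jf_j$, and let

$$b_0(f)=\{x\in\Sigma_n: (x\cdot f,\,y\cdot f)\notin O\text{ for all }y\in\Sigma_n\}.$$

The graph of $b_0$ is closed because $O$ is open. Its values consist of best responses because $O\supseteq\Gamma$.

Suppose that $b_0(f)=\emptyset$. Then finitely many open sets $\{x:(x\cdot f,\,y_l\cdot f)\in O\}$ cover $\Sigma_n$. Let $(\beta_l)$ be a subordinate partition of unity. Brouwer's theorem gives a point $x=\sum_l\beta_l(x)y_l$, and $p=x\cdot f$ contradicts Lemma 3.5.

So $b_0$ has non-empty values. Put $b(f)=\operatorname{conv}b_0(f)$. Its graph is closed by Carathéodory's theorem and compactness. Its values consist of best responses, since these form a convex set.

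For the second statement, take for each player the convex hull of her payoffs as $K$. Her rows depend continuously on the profile. Kakutani's theorem [Kak41] therefore gives a profile in which every player's strategy belongs to her selection, as in [Nas50]. ∎

## 4 Nash Equilibria on Open Payoff Sets

We now turn to the converse. A reversal is only a sequence, and classical opponents cannot follow an arbitrary sequence. We will show that on an open payoff set every reversal leads to one of a few rigid obstructions, which small games can exploit.

### 4.1 Two Games without Equilibria

A *test game* for $\preccurlyeq$ is a three-player game of size $2\times3\times2$ in which player 1 uses $\preccurlyeq$ and the other two are classical. Smaller games count as test games, since strategies can be duplicated. We write $x$ for the strategy of player 1.

**Lemma 4.1.** If a preorder on an arbitrary payoff set is not convex, some test game has no equilibrium.

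*Proof.* There are $a=p-\alpha v$ and $q=p+\beta v$ with $\alpha,\beta>0$, $a\not\preccurlyeq p$ and $q\not\preccurlyeq p$. Identify the mixed strategies of player 2 with the points $(y,z)$ of the triangle $T=\{y,z\le1,\ y+z\ge1\}$, and those of player 3 with $w\in[-1,1]$. Give player 1 the rows $p-y\alpha v$ and $p+z\beta v$. Her payoff is then $p-ev$, where

$$e=(1-x)\alpha y-x\beta z.$$

Let $M=(\alpha+\beta)/(\alpha\beta)$. Player 2 receives $y+z-Mwe$, and player 3 receives the negative of this.

For fixed $x$, players 2 and 3 play a zero-sum game. So in an equilibrium $(y,z)$ maximizes $g=y+z-M|e|$ on $T$. The line $e=0$ meets $T$, so the maximum is positive. As $g$ is positively homogeneous, it follows that $\max(y,z)=1$.

Suppose $e>0$. If $z<1$, a small increase of $z$ would increase $g$. Hence $z=1$ and $(1-x)\alpha y>x\beta$. This implies $y>0$ and $M(1-x)\alpha>1$, so a small decrease of $y$ would increase $g$. Thus $e>0$ is impossible, and so is $e<0$ by symmetry.

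Player 1 therefore receives $p$, while one of her rows is $a$ or $q$. She is not playing a best response. ∎

**Lemma 4.2.** Let $\preccurlyeq$ be a preorder on a convex set $A$ that is open in $\mathbb R^m$, and let $V$ be a convex upper set. Suppose that $p,q\in A$ satisfy $q\not\preccurlyeq p$, $p\in\operatorname{cl}V$ and $(p,q)\cap\operatorname{int}V=\emptyset$. Then some test game of size $2\times2\times2$ has no equilibrium.

*Proof.* There is a non-constant affine function $\xi$ with $\xi\ge0$ on $V$, $\xi(p)=0$ and $\xi(q)\le0$. If $V$ has interior points, this is the separation theorem. Otherwise $V$ lies in a hyperplane, and we choose the sign of its equation suitably. Pick $b$ in the relative interior of $V$, and a vector $v$ with $\xi(q+tv)=\xi(q)-t$.

Players 2 and 3 have strategies $y,z\in[0,1]$ and payoffs $y(3z-1-x)$ and $z(1+x-3y)$. Player 1 has the rows

$$f_1=p+\eta^2(3y-1)(3z-1)(b-p),\qquad f_2=q+\eta(3y-1)v.$$

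Here $\eta\in(0,1)$ is so small that all payoffs lie in $A$ and $\eta\,\xi(b)<1$.

Consider an equilibrium. If $3z-1>x$, then $y=1$ and so $z=0$, which is contradictory. If $3z-1<x$, then $y=0$ and so $z=1$, which is also contradictory. Hence $3z-1=x$. Player 3 then mixes, which forces $3y-1=x$.

If $x=0$, player 1 receives $p$ and can deviate to $q\not\preccurlyeq p$. If $x>0$, then $f_1=p+\eta^2x^2(b-p)\in V$, while her payoff $r=(1-x)f_1+xf_2$ satisfies

$$\xi(r)\le\eta^2x^2\xi(b)-\eta x^2<0.$$

So $r\notin V$, and $f_1\not\preccurlyeq r$. In both cases $x$ is not a best response. ∎

### 4.2 The Characterization

**Theorem 4.3.** For every preorder $\preccurlyeq$ on an open payoff set, the following are equivalent.

1. It satisfies Nash's theorem.
2. Every test game has a Nash equilibrium.
3. It is robustly convex.
4. It has Kakutani selections.

*Proof.* Theorem 3.7 gives 3 ⇒ 4 ⇒ 1, and 1 ⇒ 2 is trivial. Assume 2, and suppose that a polytope $K$ contains a reversal (3.1). Intersecting with the affine hull of $K$, we may assume that $A$ is open in $\mathbb R^m$.

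*Reduction to a total order.* Every segment has a greatest element, as is seen from test games with constant rows. Replace $a_k$ by a greatest element of $[a_k,p_k]$. Replace $q$ by a greatest element $(1-\theta)p+\theta q$ of $[p,q]$, and $q_k$ by $(1-\theta)p_k+\theta q_k$. We still have a reversal, and now

$$p_k\prec a_k,\qquad p\prec q,\qquad q\text{ is greatest in }[p,q].$$

Extend $\preccurlyeq$ to a total preorder that keeps all strict comparisons. The displayed properties persist. So does condition 2, since equilibria remain equilibria under an extension. We may therefore assume that $\preccurlyeq$ is total. It is convex by Lemma 4.1. After passing to a subsequence, $a_k\to a$ and $p\in[a,q]$.

We record two facts. By Lemma 4.2, every upper set $V$ satisfies

$$p\in\operatorname{cl}V\quad\Longrightarrow\quad(p,q)\cap\operatorname{int}V\neq\emptyset. \tag{4.1}$$

By convexity, every $r\in[p_k,q_k]$ satisfies $r\preccurlyeq p_k\prec a_k$. With $V_k=\{r:a_k\preccurlyeq r\}$ this gives

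$$V_k\cap[p_k,q_k]=\emptyset. \tag{4.2}$$

The sets $V_k$ are totally ordered by inclusion. After passing to a further subsequence, we are in one of three cases.

*Case 1: $q\prec a_k$ for all $k$.* Let $U=\{r:q\preccurlyeq r\}$ and $W=\{r:q\prec r\}$. Then $a\in\operatorname{cl}W\subseteq\operatorname{cl}U$ and $q\in U$, so $p\in\operatorname{cl}U$. By (4.1) there is an $r\in(p,q)\cap\operatorname{int}U$. If $a\ne p$, then $p\in(a,r)\subseteq U$, contrary to $p\prec q$. So $p=a\in\operatorname{cl}W$. By (4.1), the segment $(p,q)$ meets $W$. This is impossible because $q$ is greatest in $[p,q]$.

*Case 2: $q\in V_k$ for all $k$, and the $V_k$ increase.* Let $V=\bigcup_kV_k$. Then $a\in\operatorname{cl}V$ and $q\in V$, so $p\in\operatorname{cl}V$. By (4.1), some $r\in(p,q)$ is interior to a simplex with vertices in $V$. These vertices lie in a single $V_l$, so $r\in\operatorname{int}V_l$. For large $k$, the segment $[p_k,q_k]$ then meets $V_l\subseteq V_k$. This contradicts (4.2).

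*Case 3: $q\in V_k$ for all $k$, and the $V_k$ decrease.* For every $l$ we have $a\in\operatorname{cl}V_l$, and hence $[p,q]\subseteq\operatorname{cl}V_l$. By (4.1), the segment $(p,q)$ meets $\operatorname{int}V_l$, and it is therefore contained in it. So $(p,q)$ lies in the upper set $V=\bigcap_lV_l$, and $p\in\operatorname{cl}V$. Applying (4.1) once more, $(p,q)$ meets $\operatorname{int}V$. For large $k$, the segment $[p_k,q_k]$ then meets $V\subseteq V_k$. This again contradicts (4.2). ∎

**Remark 4.4.** For a total preorder on a convex set that is open in $\mathbb R^m$, the proof gives a geometric form of the criterion. Nash's theorem holds exactly if the order is convex, every segment has a greatest element, and (4.1) holds for all $p\prec q$ and all upper sets $V$.

The next example shows that the third player in a test game is needed.

**Example 4.5.** ***An order on $\mathbb R$ that guarantees equilibria for two players but not for three.***

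Let all non-zero numbers be indifferent and strictly better than $0$. This order is not convex, so some test game has no equilibrium.

If two players both use it, each payoff is either identically zero or non-zero on a dense open set of profiles. So an equilibrium exists. If player 2 is classical, one of her pure strategies is a best response to a relatively open set of strategies of player 1. Against it, the payoff of player 1 is either identically zero or non-zero somewhere on that set. This again gives an equilibrium.

### 4.3 Can Ties Be Broken?

Lexicographic orders consult further criteria when the first one is tied. One might hope to restore equilibria by keeping the first criterion and breaking its ties more carefully. We can now say exactly when this is possible.

**Corollary 4.6.** Let $A$ be open, and let $u:A\to\mathbb R$ be quasiconcave and continuous on polytopes. Assume that for every $p\in A$ there is a $b\in A\setminus\{p\}$ with $u>u(p)$ on $(p,b)$. Let $\preccurlyeq$ be a preorder such that $u(p)<u(q)$ implies $p\prec q$. Then $\preccurlyeq$ satisfies Nash's theorem if and only if it is indifferent along every segment on which $u$ is constant.

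*Proof.* Suppose that $u$ is constant on $[p,q]$ and $q\not\preccurlyeq p$. Work in the affine hull of $p,q,b$. The set $V=\{u>u(p)\}$ is a convex upper set that misses $[p,q]$ and has $p$ in its closure. So Lemma 4.2 applies.

Conversely, replace $\preccurlyeq$ by the order of $u$ and take an equilibrium, which exists by Theorem 3.7. A deviation that lowers $u$ is worse for $\preccurlyeq$. If a deviation keeps $u$ maximal, then $u$ is constant between the two payoffs, so they are indifferent. ∎

Every non-constant affine $u$ satisfies the assumptions, and its level sets are convex. So none of its ties can be broken.

For losses with a given finite support in $[1,\infty)$, the tail order first compares the probability of the largest loss. For positive continuous densities on a compact interval in $[1,\infty)$, it first compares the density at the right endpoint [Bür21, Section 4.3]. Both criteria are affine. On these sets, a preorder that respects this first comparison and satisfies Nash's theorem must ignore everything else about the distribution.

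## 5 Payoff Sets with Boundary

The set $\mathcal D$ is not open, and neither is a closed simplex. On such sets a reversal can sit at the boundary, where some outcome has probability zero. We first prove two versions of the converse that remain valid, and then show that the unrestricted version is false.

The two positive results share a setup. Suppose that $K$ has $d$ vertices and contains a reversal. Regard $h\in\Sigma_{d^2}$ as a distribution on pairs of vertices, and let $a(h)$ and $q(h)$ be the barycenters of its marginals. An opponent who plays $h$ can thus give a player the rows $a(h),q(h)$. Choose $h_k$ with $(a(h_k),q(h_k))=(a_k,q_k)$, and $\lambda_k$ with $p_k=(1-\lambda_k)a_k+\lambda_kq_k$. Along a subsequence,

$$h_k\to h_\infty,\qquad\lambda_k\to\lambda,\qquad q(h_\infty)=q,\qquad p=(1-\lambda)a(h_\infty)+\lambda q. \tag{5.1}$$

### 5.1 Smooth Concave Opponents

**Definition 5.1.** An order on $\mathcal D$ is *regular* if it is represented by a functional $U(P)=\Phi(\int\varphi_1\,dP,\dots,\int\varphi_r\,dP)$ that is concave under mixtures and strictly increasing in the usual stochastic order. Here $\Phi$ is smooth, and the $\varphi_l$ are smooth and bounded.

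**Lemma 5.2.** Let players 1 and 2 have two pure strategies each, and let $H:\mathbb R^2\to\Sigma_N$ be smooth. There is a third player with $N$ pure strategies and a regular order whose unique best response to $(x_1,x_2)$ is $H(x_1,x_2)$.

*Proof.* Label the $N+4$ pure strategies by distinct positive integers. At a pure profile with labels $l_1,l_2,l_3$, give player 3 the uniform distribution on $\{\pm l_1,\pm l_2,\pm l_3\}$. Choose smooth functions $\varphi_l:\mathbb R\to[0,6]$ supported in $(l-1,l+1)$ with $\varphi_l(l)=6$. If $P$ is her payoff at a mixed profile, then $\int\varphi_l\,dP$ is the probability of strategy $l$.

For $P\in\mathcal D$, let $X(P)$ collect these integrals for the second strategies of players 1 and 2, and let $Y(P)$ collect them for player 3. Define

$$\Psi(x,y)=-|y-H(x)|^2-c|x|^2,\qquad U(P)=\Psi(X(P),Y(P))+c'\!\int\arctan\,dP.$$

On $[0,6]^{N+2}$, the Hessian of the first term of $\Psi$ is bounded and has $yy$-block $-2I$. So $\Psi$ is concave there for large $c$, and then $U$ is concave.

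The derivative of $U$ along a segment from $P$ to $Q$ is $\int g\,d(Q-P)$, where $g=\sum_l(\partial_l\Psi)\varphi_l+c'\arctan$. For large $c'$, all such functions $g$ are strictly increasing. Hence the order is regular.

The arctan term vanishes on all payoffs of the game, since they are symmetric. So the unique best response is $y=H(x)$. ∎

**Theorem 5.3.** For every preorder $\preccurlyeq$ on an arbitrary payoff set, the following are equivalent.

1. Every finite game in which each player uses $\preccurlyeq$, is classical, or has a regular order has a Nash equilibrium.
2. Every such game with three players has a Nash equilibrium.
3. The preorder is robustly convex.
4. It has Kakutani selections.

*Proof.* By Theorem 3.7 and Example 3.3, only 2 ⇒ 3 remains. By Lemma 4.1 the preorder is convex. Suppose that it has a reversal as in (5.1). We let a regular player lead two $\preccurlyeq$-players along the reversal. One of them always rests at some $h_k$ while the other is moved.

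Let $\chi_1$ be smooth and non-decreasing, with value $0$ on $(-\infty,0]$ and value $1$ on $[\frac12,\infty)$. Let $\chi_2(t)=\chi_1(t-\frac12)$. For $i=1,2$ and $k\ge0$ define

$$\beta_{i,k}(t)=\chi_i(1/t-k+1)-\chi_i(1/t-k)\quad(t>0),\qquad\beta_{i,k}(t)=0\quad(t\le0).$$

These functions are smooth and non-negative, have bounded derivatives of every order, and vanish for $t\le\frac1{k+1}$. For $t>0$ we have $\sum_k\beta_{i,k}(t)=1$. Moreover, for each $t>0$, one of the two functions $\chi_i$ takes only the values $0$ and $1$ on $1/t+\mathbb Z$. For that $i$, some $\beta_{i,k}(t)$ equals $1$.

Pass to a subsequence, indexed by $k\ge0$, such that $\lambda_k\le\lambda+\frac1{k+1}$ and $|h_k-h_\infty|\,\|\beta_{i,k}\|_{C^k}\le2^{-k}$ for both $i$. Then

$$H_i(t)=h_\infty+\sum_{k\ge0}\beta_{i,k}(t)(h_k-h_\infty)$$

is a smooth map into $\Sigma_{d^2}$. Let $\psi(s)=e^{-1/s}$ for $s>0$ and $\psi(s)=0$ otherwise. Put $t(x)=\psi(x_1-\lambda)\psi(x_2-\lambda)$.

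By Lemma 5.2, there is a regular player 3 whose best response is the product distribution $H_1(t(x))\otimes H_2(t(x))$. Let its $i$-th marginal determine the rows of player $i$, who uses $\preccurlyeq$.

Consider an equilibrium. If $t(x)=0$, some player $i$ has $x_i\le\lambda$ and rows $a(h_\infty),q$. This contradicts Lemma 3.2. If $t(x)>0$, choose $i$ and $k$ with $\beta_{i,k}(t(x))=1$. Player $i$ then has rows $a_k,q_k$. Since $\psi(s)\le\min(1,s)$ for $s>0$,

$$x_i\ge\lambda+t(x)\ge\lambda+\tfrac1{k+1}\ge\lambda_k.$$

This also contradicts Lemma 3.2. ∎

Together with Theorem 3.7, this identifies a greatest class of preferences. Among all classes of preorders that contain the classical and the regular orders and guarantee equilibria in any combination, the class of robustly convex preorders contains every other one.

### 5.2 Semialgebraic Orders

Call a preorder *semialgebraic* if its restriction to each polytope $K$ is a semialgebraic subset of $K^2$. For such orders, classical players can do the work of the regular player.

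**Lemma 5.4** (cf. [Lev16]). Let $x$ be the strategy of a player with two pure strategies, and let $H:[0,1]\to\Sigma_N$ be continuous and semialgebraic. One can add finitely many classical players such that, whenever they all play best responses, a designated one plays $H(x)$.

*Proof.* A *gate* consists of two players with strategies $v,w\in[0,1]$ and payoffs $v(\frac12-w)$ and $we$. Here $e$ is multi-affine in the strategies other than $w$. Under best responses, $e>0$ implies $v=0$, and $e<0$ implies $v=1$. So the choice $e=v-e_0$ forces $v=\min(1,\max(0,e_0))$.

Gates can therefore copy strategies, multiply copies, and, after rescaling, form maxima and minima. Any expression built from polynomials, maxima and minima can thus be made to agree with a multi-affine function under best responses.

By (S2), the subsets $\{v>H_j(x)\}$ and $\{v<H_j(x)\}$ of $[0,1]^2$ have the form $\{e_+>0\}$ and $\{e_->0\}$ for non-negative expressions $e_\pm$ of this kind. A gate with output $v_j$ and $e=e_+(x,v_j)-e_-(x,v_j)$ forces $v_j=H_j(x)$.

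Finally, add two players with strategies $y,y'\in\Sigma_N$, where the first pays the second $\sum_jy'_j(y_j-v_j)$. Then $y$ minimizes $\max_j(y_j-v_j)$, so $y=H(x)$. ∎

**Theorem 5.5.** A semialgebraic preorder on an arbitrary payoff set satisfies Nash's theorem if and only if it is robustly convex.

*Proof.* By Theorem 3.7 and Lemma 4.1, it suffices to find a game without equilibria for a convex preorder with a reversal (5.1). The set

$$E=\{(h,\mu)\in\Sigma_{d^2}\times[0,1]: a(h)\not\preccurlyeq(1-\mu)a(h)+\mu q(h)\}$$

is semialgebraic and has $(h_\infty,\lambda)$ in its closure. By (S1), a continuous semialgebraic curve $(h(t),\mu(t))$ starts at this point and lies in $E$ for $t>0$. By (S4), after replacing $t$ by $\eta t^N$ with $\eta$ small and $N$ large, we have $\mu(t)\le\lambda+t$ on $[0,1]$.

Use Lemma 5.4 to give a $\preccurlyeq$-player with strategy $x$ the rows determined by $h(\max(0,x-\lambda))$. By Lemma 3.2, neither $x\le\lambda$ nor $x>\lambda$ is possible in an equilibrium. ∎

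### 5.3 Counterexamples to the Unrestricted Converse

We now construct orders on distributions over three outcomes whose reversals occur at scales that classical players have difficulty finding. Write the elements of $\Sigma_3$ as $(1-w-z,w,z)$, and let $\ell(z)=\log\log(1/z)$ for $0<z<1$.

Let $S\subseteq[0,\infty)$ be a union of intervals of the form $[\alpha,\beta)$. Let $\phi(z)$ be the Lebesgue measure of $\{\zeta\in(0,z):\ell(\zeta)\in S\}$. Define $\preccurlyeq_S$ as the total preorder represented by

$$U(w,z)=\begin{cases}\phi(z),&z>0,\\ w-2,&z=0.\end{cases}$$

The function $\phi$ is non-decreasing, and it is constant on intervals where $\ell$ avoids $S$. If $\ell(z)\in S$, then $\phi(z')<\phi(z)$ for all $z'<z$. The order is strictly increasing along the edge $z=0$, so Remark 2.3 applies.

**Lemma 5.6.** Suppose that for all $\gamma_1,\dots,\gamma_n\in\mathbb R$ there are arbitrarily large $s$ such that all intervals $[s+\gamma_i-1,\,s+\gamma_i+1]$ miss $S$. Then every finite game in which at most $n$ players use $\preccurlyeq_S$ and the others are classical has an equilibrium.

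*Proof.* For a player $i$ with order $\preccurlyeq_S$, let $w_i,z_i$ be the coordinates of her payoff, and let $\bar w_i,\bar z_i$ be their maxima over her rows. For $\varepsilon\in(0,1)$ put $\kappa_i=\min(1,\bar z_i/\varepsilon)$. Replace her best responses by the set of strategies with

$$z_i\ge\kappa_i\bar z_i,\qquad w_i\ge\bar w_i-\kappa_i.$$

This set is convex. It contains the strategy that puts weight $\kappa_i$ on a row with maximal $z$ and the rest on a row with maximal $w$. The correspondence has a closed graph, so Kakutani's theorem gives a fixed point $x(\varepsilon)$. By (S3) we may assume that it is semialgebraic in $\varepsilon$.

By (S4), along $x(\varepsilon)$ each $\bar z_i$ either vanishes for small $\varepsilon$ or is asymptotic to $C_i\varepsilon^{c_i}$, with $C_i>0$ and $c_i\ge0$. If it vanishes, player $i$ maximizes $w$, which is a best response. If $c_i=0$, then $z_i=\bar z_i>0$ for small $\varepsilon$, which is also a best response.

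If $c_i>0$, we use $\bar z_i^{\,2}\le z_i\le\bar z_i$ together with

$$\ell(\bar z_i)=\ell(\varepsilon)+\log c_i+o(1),\qquad\ell(\bar z_i^{\,2})=\ell(\bar z_i)+\log2.$$

For small $\varepsilon$, the interval $[\ell(\bar z_i),\ell(z_i)]$ lies within distance $1$ of $\ell(\varepsilon)+\log c_i$. By assumption we can choose an arbitrarily small $\varepsilon$ for which all these intervals miss $S$. Then $\phi(z_i)=\phi(\bar z_i)$ and $z_i>0$, so $x(\varepsilon)$ is an equilibrium. ∎

**Theorem 5.7.**

1. For every $n$ there is a total preorder on $\Sigma_3$ such that all finite games with this common order and at most $n$ players have equilibria, but some game with this common order and more players has none.
2. There are two total preorders on $\Sigma_3$ that each satisfy Nash's theorem, while some $2\times2\times2$ game whose players use these two orders has no equilibrium.

*Proof.* Both parts use the following game. A classical player has strategy $y\in[0,1]$. There are $L$ players with orders $\preccurlyeq_{S_i}$, strategies $x_i$, and rows $(1-t_i,0,t_i)$ and $(0,1,0)$. The number $t_i\in[0,\frac13]$ is a function of $y$ that vanishes exactly at $y=0$. The classical player receives $y\,(\sum_ix_i-L+\frac12)$.

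Assume that for every $y>0$ there is an $i$ with $\ell(t_i)\in S_i$. Then there is no equilibrium. If $y=0$, all $x_i$ must equal $1$, which forces $y=1$. If $y>0$, the player with $\ell(t_i)\in S_i$ must choose $x_i=0$, which forces $y=0$.

For part 1, let $S=\bigcup_{k\ge0}[4nk,4nk+1)$. In each period of length $4n$, each $\gamma_i$ excludes a set of values $s$ of measure at most $3$. So Lemma 5.6 applies to $n$ players.

Now take $S_i=S$ and $t_i=(y/3)^{2^i}$ for $i=0,\dots,6n$, computed by further classical players as in Lemma 5.4. For $y>0$, the numbers $\ell(t_i)=\ell(y/3)+i\log2$ are positive. They increase in steps shorter than $1$ and span a length greater than $4n$. One of them therefore lies in $S$.

For part 2, let

$$S_1=\bigcup_{k\ge0}[(2k)^2,(2k+1)^2),\qquad S_2=[0,\infty)\setminus S_1.$$

Both sets have arbitrarily long gaps, so Lemma 5.6 applies to each of them for every $n$. The game above with $L=2$ and $t_1=t_2=y/3$ has no equilibrium, because $S_1\cup S_2=[0,\infty)$.

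In both parts, Remark 2.3 lets us replace the classical players. ∎

By Theorem 3.7, the two orders in part 2 cannot both be robustly convex. So the openness assumption in Theorem 4.3, the regular opponents in Theorem 5.3 and the semialgebraicity in Theorem 5.5 cannot simply be dropped.

## 6 Conclusion

On open payoff sets, the search for orders that guarantee Nash equilibria has an exact answer: they are the robustly convex ones. The same criterion applies on the set of all distributions if the order is semialgebraic, or if equilibria are required against smooth concave opponents as well. In all these cases, equilibria are guaranteed exactly when the best responses contain a correspondence to which Kakutani's theorem applies. The defect observed for the tail order in [Bür21] is therefore an instance of the only possible obstruction, and Corollary 4.6 shows that breaking its ties differently does not remove it.

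Two questions are not settled here. We have not characterized the orders that guarantee equilibria in two-player games only, which form a strictly larger class by Example 4.5. Nor have we characterized all non-semialgebraic orders on sets with boundary that satisfy Nash's theorem in the sense of Definition 2.2. By Theorem 5.7, such orders need not be compatible with one another, and no test with a bounded number of players can identify them.

## Bibliography

[AT11] Y. Azrieli and R. Teper. Uncertainty aversion and equilibrium existence in games with incomplete information. *Games and Economic Behavior* 73 (2011).

[BCR98] J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[BEW21] V. Bürgin, J. Epperlein and F. Wirth. Remarks on the tail order on moment sequences. arXiv:2104.10572.

[BK76] A. Borglin and H. Keiding. Existence of equilibrium actions and of equilibrium: a note on the 'new' existence theorems. *Journal of Mathematical Economics* 3 (1976).

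[Bür21] V. Bürgin. Distribution-Valued Games: Overview, Analysis, and a Segmentation-Based Approach. arXiv:2103.13876.

[Cra90] V. P. Crawford. Equilibrium without independence. *Journal of Economic Theory* 50 (1990).

[Deb52] G. Debreu. A social equilibrium existence theorem. *Proceedings of the National Academy of Sciences* 38 (1952).

[DGP09] C. Daskalakis, P. W. Goldberg and C. H. Papadimitriou. The complexity of computing a Nash equilibrium. *SIAM Journal on Computing* 39 (2009).

[Dri98] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[Fis71] P. C. Fishburn. On the foundations of game theory: the case of non-Archimedean utilities. *International Journal of Game Theory* 1 (1971).

[FP10] A. Fiat and C. H. Papadimitriou. When the players are not expectation maximizers. *Symposium on Algorithmic Game Theory*, 2010.

[HR71] L. Hurwicz and M. K. Richter. Revealed preference without demand continuity assumptions. In *Preferences, Utility, and Demand*. Harcourt Brace Jovanovich, 1971.

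[Kak41] S. Kakutani. A generalization of Brouwer's fixed point theorem. *Duke Mathematical Journal* 8 (1941).

[Lev16] Y. J. Levy. Projections and functions of Nash equilibria. *International Journal of Game Theory* 45 (2016).

[Nas50] J. F. Nash. Equilibrium points in n-person games. *Proceedings of the National Academy of Sciences* 36 (1950).

[Ras15] S. Rass. On Game-Theoretic Risk Management (Part One). arXiv:1506.07368.

[Ras+21] S. Rass, S. König, S. Schauer, V. Bürgin, J. Epperlein and F. Wirth. On Game Theory Using Stochastic Tail Orders. arXiv:2108.00680.

[Ren99] P. J. Reny. On the existence of pure and mixed strategy Nash equilibria in discontinuous games. *Econometrica* 67 (1999).

[SS75] W. Shafer and H. Sonnenschein. Equilibrium in abstract economies without ordered preferences. *Journal of Mathematical Economics* 2 (1975).

[Szp30] E. Szpilrajn. Sur l'extension de l'ordre partiel. *Fundamenta Mathematicae* 16 (1930).

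[VV16] G. Vigeral and Y. Viossat. Semi-algebraic sets and equilibria of binary games. arXiv:1601.01895.

[Whi26] M. Whitmeyer. Inverse Comparative Statics. arXiv:2612.26926.
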